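# Many Communities in the CHIP Model: Replacing $k^2$ by a Sharp Burst Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Records of who contacted whom, and when, are often modeled by attaching a self-exciting point process to each pair of nodes. For the Community Hawkes Independent Pairs (CHIP) model with $n$ nodes, $k$ communities, baseline rates of order $\mu$ and duration $T$, Arastuie, Paul and Xu bound the misclustering rate of spectral clustering by order $k^2/(n\mu T)$. We show that the exponent $2$ can be lowered to any number above a *burst exponent* $\theta\in[1,2]$, which depends only on the excitation kernels and can be arbitrarily close to $1$. Our estimator runs in polynomial time and does not know the Hawkes parameters. We also prove that, in sparse networks, estimators of low coordinate degree fail at every exponent below $\theta$.

## 1 Introduction

Calls, messages and payments arrive in bursts. The CHIP model of Arastuie, Paul and Xu [1] describes this with independent Hawkes processes on the node pairs, whose parameters depend on the communities of the two nodes. The main theorem of [1] bounds the fraction $r$ of nodes misclustered by spectral clustering of the event counts. As $T\to\infty$,

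$$
r\lesssim \frac{k^2}{nT}\,\frac{\sigma_1^2}{(\nu_1-\nu_2)^2}. \tag{1}
$$

Here $\nu_i$ and $\sigma_i^2$ are the mean and variance of the count per unit time, within ($i=1$) and between ($i=2$) communities. For fixed kernels and baseline rates proportional to $\mu$, the bound has order $k^2/(n\mu T)$. It therefore asks for many more than $k^2$ events per node.

The factor $k^2$ looks natural, since it also appears in the Kesten–Stigum threshold for static networks. We show that for bursty interactions it can be too large by a power of $k$.

This paper makes three contributions. (1) We define the burst exponent $\theta$ and compute it in closed form when the decay rates agree. (2) We give a polynomial-time estimator with $r\lesssim k^{s}/(n\mu T)$ for every $s>\theta$, when communities have at least logarithmic size. (3) We prove a matching lower bound for estimators of low coordinate degree, valid also for $k>\sqrt n$. For one pair of kernels simulated in [1], the exponent falls from $2$ to about $1.03$.

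## 2 Background

### 2.1 Hawkes Processes

A Hawkes process with parameters $\mu>0$ and $0<\alpha<\beta$, started with no history, has intensity $\lambda(t)=\mu+\alpha\sum_{t_l<t}e^{-\beta(t-t_l)}$. Put

$$m=\alpha/\beta,\qquad \nu=\mu/(1-m),\qquad \sigma^2=\mu/(1-m)^3.$$

The process is a superposition of independent *bursts*, which start at the points of a Poisson process of rate $\mu$ [3]. A burst $0=t_1<\dots<t_j$ has density

$$
\varphi(t_1,\dots,t_j)=e^{-mj}\prod_{l=2}^{j}\Big(\alpha\sum_{l'<l}e^{-\beta(t_l-t_{l'})}\Big). \tag{2}
$$

Its size $J$ has the Borel distribution

$$
P(J=j)=\frac{e^{-mj}(mj)^{j-1}}{j!}\asymp j^{-3/2}e^{-jI(m)},\qquad I(m)=m-1-\log m. \tag{3}
$$

The mean intensity $y(t)$ solves $y'=\beta\mu-(\beta-\alpha)y$ with $y(0)=\mu$, so $\mu\le y(t)\le\nu$. Also $EJ^2=(1-m)^{-3}$. Hence the number $N$ of events in $[0,T]$ satisfies

$$
\nu T-\frac{\mu\alpha}{(\beta-\alpha)^2}\le EN\le \nu T,\qquad \operatorname{Var}N\le\sigma^2T. \tag{4}
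$$

### 2.2 The Stochastic Block Model

Give each node a label $c_i\in\{1,\dots,k\}$ and put $X_{ij}=1\{c_i=c_j\}$. In a block model with general observations, the variables $Y_{ij}$, $i<j$, are independent given the labels. They have density $f$ if $X_{ij}=1$ and density $g$ otherwise. For sparse binary observations with a fixed ratio of edge probabilities, the Kesten–Stigum threshold lies at average degree of order $k^2$ [4].

Computational limits are commonly studied through low-degree estimators [13]. A function has *coordinate degree* at most $D$ if it is a sum of square-integrable functions, each depending on at most $D$ of the $Y_{ij}$ [17]. The dependence on those observations is unrestricted. For independent uniform labels, set $x=X_{12}-1/k$ and

$$
\mathrm{Corr}_D=\sup_F\frac{E[Fx]}{\sqrt{E[F^2]\,E[x^2]}},
$$

where $F$ ranges over nonzero functions of coordinate degree at most $D$. If $\mathrm{Corr}_D\to0$, these functions asymptotically predict $X_{12}$ no better than a constant.

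### 2.3 Related Work

Zhao, Soliman, Xu and Paul [2] extend (1) to finite $T$ and to dependent node pairs, again for spectral clustering of the counts. Xu, Jog and Loh [5] and Avrachenkov, Dreveton and Leskelä [6] obtain optimal exponential error rates for non-binary observations, governed by the Rényi divergence of order $1/2$. Their efficient procedures are analyzed for a bounded number of communities. We study the power of $k$ needed for efficient recovery, which turns out to depend on Rényi divergences of order *above* $1$.

The closest algorithmic work is by Lim, Chen and Xu [8]. They apply a weight function to general pairwise observations and solve a convex program, allowing $k$ to grow. We follow that plan, with a weight of the kind used by Lelarge, Massoulié and Xu [7] and a variant of the Peng–Wei relaxation [9]. Our analysis of the relaxation borrows the use of Grothendieck inequalities from [10] and a projection argument from [11, 12]. The new part of the upper bound is the power of $k$ that Hawkes histories make attainable.

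The closest lower bounds concern binary block models. Chin, Mossel, Sohn and Wein [15] treat $k\ll\sqrt n$, and Carpentier, Giraud and Verzelen [16] treat larger $k$. Kunisky [17] treats general observations, for testing. Our problem is one of estimation, with a burst likelihood ratio that has infinite variance when $\theta<2$. We use the dual certificate method of Sohn and Wein [14] with a new certificate. It is built from optimal partitions of the type studied by Narayanan [18].

## 3 The CHIP Model and Its Burst Exponent

We use the undirected setting of [1, Theorem 1]. The observation $Y_{ij}$ is a Hawkes history on $[0,T]$. It has parameters $(\mu_1,\alpha_1,\beta_1)$ and density $f$ within communities, and parameters $(\mu_2,\alpha_2,\beta_2)$ and density $g$ between them. Always $k\ge2$.

For the upper bounds, each community $a$ has size $n/(bk)\le|a|\le bn/k$, and $T$ and the six Hawkes parameters lie in $[n^{-A},n^A]$. The estimator is given $k$, $T$ and the constants $b,A\ge1$.

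Unless stated otherwise, $\mu_i=\gamma_i\mu$, where $\gamma_i,\alpha_i,\beta_i$ are fixed and $\mu,T,k$ may vary with $n$. Constants may depend on the fixed quantities and on the exponent $s$ below. They never depend on $n,k,\mu,T$.

### 3.1 Relation to Count-Based Analysis

Let $P_1,P_2$ be the two burst laws, with densities $\varphi_1,\varphi_2$ given by (2). Define

$$
Z(s)=\sum_{j\ge1}\int\varphi_1^s\varphi_2^{1-s}\,dt_2\cdots dt_j,\qquad \theta=\sup\{s\in[1,2]:Z(s)<\infty\}.
$$

We call $\theta$ the *burst exponent*. Since $Z(1)=1$, Hölder's inequality shows that $Z$ is finite on $[1,\theta)$. Write $I_i=I(m_i)$.

**Proposition 1.** *If $m_1>m_2$, then*

$$\theta\le\min\Big\{2,\frac{I_2}{I_2-I_1}\Big\},$$

*with equality when $\beta_1=\beta_2$. If $\beta_1=\beta_2$ and $m_1\le m_2$, then $\theta=2$. If $\beta_1<\beta_2$, then $\theta\le\beta_2/(\beta_2-\beta_1)$.*

An informal calculation explains the first formula. In a sparse network, keep only the pairs having a burst of at least $\log k/(I_2-I_1)$ events. Such a burst is about $k$ times as likely within a community as between two. A constant fraction of each node's remaining neighbors therefore share its label. Up to logarithms, their number is

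$$\frac nk\,\mu T\,k^{-I_1/(I_2-I_1)}=\frac{n\mu T}{k^{I_2/(I_2-I_1)}}.$$

In the raw count matrix these rare bursts are hidden by the many short ones.

### 3.2 Estimation Procedure

A *filter* is a function $w$ from histories to $[-1,1]$. It defines a symmetric matrix with entries $W_{ij}=w(Y_{ij})$ and zero diagonal. Let $\mathcal B$ be the set of positive semidefinite $n\times n$ matrices $B$ with

$$B_{ij}\ge0,\qquad B\mathbf 1=\mathbf 1,\qquad \operatorname{tr}B=k,\qquad B_{ii}\le bk/n.$$

With $\Pi=\mathbf 1\mathbf 1^\top/n$, the matrix $B_0=\Pi+\frac{k-1}{n-1}(I-\Pi)$ belongs to $\mathcal B$.

**Algorithm 1: Community detection from filtered histories**

*Input:* histories $Y$, the numbers $k,b$, and a finite family $\mathcal W$ of filters.

*Result:* estimated labels $\hat c$.

1. For each $w\in\mathcal W$, find $B_w\in\mathcal B$ maximizing $\langle W,B\rangle$ to within $n^{-2}$.
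2. Choose $\hat w$ maximizing
$$Q(w)=\frac{\langle W,B_w-B_0\rangle}{k}-\frac{\|W\|_F^2}{32b^2n}.$$
3. Cluster the rows of $B_{\hat w}^{1/2}$ with a constant-factor approximation to $k$-means [19].

### 3.3 Selection of the Filters

We let $\mathcal W$ consist of the functions $(f'-g')/(f'+kg')$, where $f',g'$ are Hawkes densities on $[0,T]$ whose parameters are multiples of $n^{-3A-3}$ in $(0,2n^A]$. These densities are well defined even if $\alpha\ge\beta$. There are $n^{O(A)}$ filters, so the number of operations is polynomial in $n$ and the number of events.

## 4 Theoretical Analysis of Estimators

### 4.1 Analysis of Estimated Community Assignments

As in [1], $r$ is the fraction of wrong labels, minimized over relabelings.

**Theorem 1.** *Suppose $\nu_1>\nu_2$, and let $s>\theta$ or $s=2$. There is a constant $C$ such that, if $T\ge C\log k$, then with probability at least $1-1/n$ Algorithm 1 satisfies*

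$$
r\le C\Big(\frac{k^{s}}{n\mu T}+\frac kn\Big).
$$

*If also $n/k\ge C\log n$, then on the same event:*

*(a) the term $k/n$ can be omitted;*

*(b) $r=0$ if $n\mu T\ge Ck^s\log n$;*

*(c) $r=0$ if $\mu T\ge C\log k$.*

*When $\theta<2$ and $\mu\le1/C$, everything except (c) holds with no assumption on $\nu_1,\nu_2$.*

Part (a) improves (1) by the factor $k^{2-s}$. The last sentence covers cases with $\nu_1=\nu_2$, where (1) gives nothing.

The estimator also retains (1) when all six parameters vary with $n$. Suppose $\nu_1>\nu_2$, $n/k\ge C\log n$ and $T\ge 2\mu_1\alpha_1/[(\beta_1-\alpha_1)^2(\nu_1-\nu_2)]$. The proof then gives, with the same probability and with $C$ depending only on $b,A$,

$$
r\le C\,\frac{k^2}{nT}\,\frac{\sigma_2^2+\sigma_1^2/k}{(\nu_1-\nu_2)^2}. \tag{5}
$$

### 4.2 Analysis of Low-Degree Estimators

In this subsection the labels are independent and uniform. The lower bound applies even to estimators that know all the parameters.

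**Theorem 2.** *Let $s\in[1,2]$ satisfy $Z(s)<\infty$. There is a constant $C$ such that $\mathrm{Corr}_D^2\le8k/n$ for every integer $D\ge1$ with*

$$k\ge2D^2,\qquad CD^4\mu T\le1,\qquad CD^4\,n\mu T\le k^s.$$

Together, the two theorems locate the threshold on the polynomial scale.

**Theorem 3.** *Suppose $\nu_1>\nu_2$. Let $k=\lfloor n^\kappa\rfloor$ and $n\mu T=n^\tau$, with fixed $\kappa\in(0,1)$ and $\tau>0$. Assume $\log^2n\le T\le n^{O(1)}$.*

*(a) If $\tau>\min\{\theta\kappa,1\}$, Algorithm 1 with $b=2$ and a large enough $A$ recovers all communities with probability tending to $1$.*

*(b) If $\tau<\min\{\theta\kappa,1\}$, then $\mathrm{Corr}_D\to0$ for $D=\lfloor n^\eta\rfloor$ and some $\eta>0$.*

For comparison, the right side of (1) tends to zero only when $\tau>2\kappa$. All proofs are in the supplementary material.

## 5 Examples

The table applies Proposition 1 to three pairs of kernels from the simulations of [1], and to one further case. The values are calculated, not simulated.

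| Kernels | $(\alpha_1,\beta_1)$ | $(\alpha_2,\beta_2)$ | $\theta$ |
|---|---|---|---|
| [1], supplement, only $\alpha$ informative | $(0.006,0.008)$ | $(0.001,0.008)$ | $1.032\ldots$ |
| [1], parameter estimation | $(0.11,0.14)$ | $(0.09,0.16)$ | at most $1.243$ |
| [1], varying $T,n,k$ | $(0.06,0.08)$ | $(0.06,0.08)$ | $2$ |
| Same burst sizes, different speeds | $(\alpha,\beta)$ | $(10\alpha,10\beta)$ | at most $10/9$ |

Take the first row, with order $\sqrt n$ events per node. Bound (1) gives consistency for $k\ll n^{1/4}$, whereas Theorem 3 gives exact recovery for $k=\lfloor n^{0.48}\rfloor$. In the third row, Theorem 2 shows that the exponent $2$ is the correct low-degree exponent. In the last row the burst sizes have the same law, so the gain comes from the timing of events.

## 6 Conclusion

The number of events per node at which many CHIP communities become recoverable by our estimator is $\min\{k^\theta,n\}$, up to factors $n^{o(1)}$. Low-degree estimators fail below this level.

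The results have limits. Theorem 2 is unconditional for its class of estimators, but it does not rule out every polynomial-time algorithm. The grid of filters is very large, so Algorithm 1 is far slower than spectral clustering. We treat the two-law model of [1, Theorem 1], and we have no closed form for $\theta$ when $\beta_1\ne\beta_2$.

## Broader Impact

This work is theoretical. It suggests that a few unusual bursts can reveal group membership, which matters when timestamped communication records are released.

---

# Supplementary Material

## A Additional Details on Estimation Procedure

For a filter $w$, define

$$
G_w=\frac nk\int w(f-g),\qquad V_w=\frac nk\int w^2(f+kg).
$$

Put

$$
\Lambda_{\mathcal W}=\max_{w\in\mathcal W}(2G_w-V_w),\qquad \Lambda=\frac nk\int\frac{(f-g)^2}{f+kg},\qquad w^*=\frac{f-g}{f+kg}.
$$

Completing the square gives

$$
2G_w-V_w=\Lambda-\frac nk\int(w-w^*)^2(f+kg). \tag{6}
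$$

**Lemma 1.** *The family of Section 3.3 satisfies $\Lambda_{\mathcal W}\ge\Lambda-4$.*

*Proof.* Round the parameters of $f$ up to the grid, and call the resulting density $f'$. Along every history, $u=\log(\lambda'/\lambda)$ satisfies $|u|\le2n^{-2A-3}$. The mean intensity has $y'\le\alpha_1\mu_1$, so $E_fN\le\mu_1T(1+\alpha_1T)\le2n^{4A}$. Therefore

$$\mathrm{KL}(f\|f')=E_f\int_0^T\lambda\,(e^u-1-u)\,dt\le8n^{-6}.$$

Pinsker's inequality gives $\|f-f'\|_1\le1/n$. Choose $g'$ in the same way, and let $w$ be the resulting filter.

Set $\chi=f/(f+kg)$ and $\chi'=f'/(f'+kg')$. Then $w^*-w=(1+1/k)(\chi-\chi')$, $|\chi-\chi'|\le1$, and

$$(\chi-\chi')(f+kg)=(1-\chi')(f-f')-k\chi'(g-g').$$

The term subtracted in (6) is thus at most $(1+1/k)^3<4$. ∎

## B Additional Theoretical Analysis of Estimators

### B.1 Estimated Community Assignments

Theorem 1 follows from a guarantee for general observations and a lower bound on $\Lambda$ for Hawkes histories.

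**Proposition 2.** *Let $f,g$ be any densities, and let $|\mathcal W|\le n^{A_0}$ and $\Lambda_{\mathcal W}>0$. There is $C=C(b,A_0)$ such that, with probability at least $1-1/n$, Algorithm 1 has $r\le C/\Lambda_{\mathcal W}$, and has $r=0$ if $\Lambda_{\mathcal W}\ge C\log n$.*

**Proposition 3.** *Let $\theta<s<2$. There is $C$ such that, for $\mu\le1/C$ and $T\ge C\log k$,*

$$
\Lambda\ge C^{-1}\min\{n/k,\ n\mu T/k^s\}. \tag{7}
$$

#### Proof of Theorem 1

By Cauchy–Schwarz, every square-integrable $\psi$ satisfies

$$
\Lambda\ge\frac nk\,\frac{(E_f\psi-E_g\psi)^2}{E_f\psi^2+kE_g\psi^2}.
$$

Write $f(H)$ and $g(H)$ for the probabilities of an event $H$. Taking $\psi=1_H$ shows that

$$
g(H)\le f(H)/k\quad\Longrightarrow\quad\Lambda\ge\frac{n}{8k}f(H). \tag{8}
$$

Taking $\psi=N-E_gN$ and using (4) gives, under the condition on $T$ stated before (5),

$$
\frac1\Lambda\le\frac kn+\frac{4k^2(\sigma_2^2+\sigma_1^2/k)}{nT(\nu_1-\nu_2)^2}. \tag{9}
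$$

This proves (7) for $s\ge2$.

Next let $H=\{N\ge(\nu_1+\nu_2)T/2\}$. When $T$ and $\mu T$ exceed a constant, (4) and Chebyshev's inequality give $f(H)\ge1/2$. Under $g$, $N$ is at most the total size of the bursts started in $[0,T]$. This total is compound Poisson with mean $\nu_2T$, and its jumps have an exponential moment by (3). Chernoff's bound gives $g(H)\le e^{-\mu T/C}$. By (8),

$$
\Lambda\gtrsim n/k\qquad\text{if }T\ge C\text{ and }\mu T\ge C\log k. \tag{10}
$$

For $\theta<s<2$, Proposition 3 gives (7) when $\mu$ is below a constant. For larger $\mu$, (10) gives it once the constant in $T\ge C\log k$ is increased.

Lemma 1 and Proposition 2 now give $r\lesssim1/\Lambda$, which is trivial if $\Lambda\le8$. They also give $r=0$ if $\Lambda\ge C\log n$. This proves the main bound, (b) and (c). For (a), note that if the minimum in (7) is $n/k$, then $r=0$. The same argument applied to (9) proves (5). The last sentence of the theorem holds because Proposition 3 assumes nothing about $\nu_1,\nu_2$. ∎

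#### Proof of Proposition 3

Fix $s'\in(\theta,s)$. We find one informative set of bursts, and then consider about $\log k$ of them in succession.

**Step 1: one set of bursts.** For every $K\ge1$ there are $j$ and a set $\mathcal E$ of bursts of size $j$ and bounded duration such that

$$
P_1(\mathcal E)^{s'}\ge Kj^K\,P_2(\mathcal E)^{s'-1}>0. \tag{11}
$$

Suppose this fails for some $K$. By monotone convergence, $P_1(\mathcal E)^{s'}\le Kj^KP_2(\mathcal E)^{s'-1}$ then holds for every set of bursts of size $j$. The set $\mathcal E=\{J=j,\ \varphi_1/\varphi_2>u\}$ has $P_2(\mathcal E)\le P_1(\mathcal E)/u$, so $P_1(\mathcal E)\le Kj^Ku^{1-s'}$. Sum this over $j\le C\log u$ and use (3) for larger $j$. We obtain

$$P_1(\varphi_1/\varphi_2>u)=O(u^{1-s'}\log^{K+1}u).$$

Hence $Z(t)=E_{P_1}(\varphi_1/\varphi_2)^{t-1}$ is finite for all $t\in[1,s')$. This contradicts $\theta<s'$.

Put $\beta_*=\min\{\beta_1,\beta_2\}$ and $\ell=\log(j+1)/\beta_*$, and define

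$$
p=\tfrac12\alpha_1e^{-\beta_1(\ell+1)}P_1(\mathcal E),\qquad q=6\alpha_2j^2P_2(\mathcal E).
$$

The prefactors are polynomial in $j$, with exponents independent of $K$. We can therefore fix $K$ so large that (11) gives $p\ge(q/p)^{s'-1}$. Since $\alpha_1e^{-\beta_1}<1$, we have $p<1$, and so $q<p$.

From now on $j,\mathcal E,p,q$ are constants. Let $\ell_0$ bound the durations in $\mathcal E$. Take $\mu$ so small that

$$
e^{-\mu_1(\ell_0+\ell+1)}\ge\tfrac12,\qquad \mu_2\le\alpha_2e^{-\beta_2\ell_0},\qquad \nu_1\le\min\{1,\beta_*/2\}.
$$

**Step 2: trains.** Let $z(t)=\sum_{t_l<t}e^{-\beta_*(t-t_l)}$. Its mean is at most $\nu_1/\beta_*$ under $f$ and at most $\nu_2/\beta_*$ under $g$.

Fix an integer $R\ge1$ and put $L=R(\ell_0+\ell+1)$. Say that the window $[t_0,t_0+L)$ holds a *train* if:

- $z(t_0)\le1$, and the first event after $t_0$ occurs within one time unit;
- the first $Rj$ events after $t_0$ form $R$ consecutive groups, each a translate of a member of $\mathcal E$;
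- the gaps between consecutive groups lie in $[\ell,\ell+1]$.

A train fits inside its window. Since $(j+1)e^{-\beta_*\ell}=1$, induction shows that $z\le1$ at the start of every group. Given the past at $t_0$, the density of the $Rj$ event times is $\prod_l\lambda(t_l)\exp(-\int\lambda)$, where the integral runs from $t_0$ to the last of them.

*Under $f$.* The intensity is at least $\mu_1$ at the first event, and at least $\alpha_1e^{-\beta_1(\ell+1)}$ at the start of each later group. At any other event it is at least the contribution of that event's own group. Also $\int\lambda\le\mu_1L+m_1+m_1Rj$. Integrate over the initial delay, the gaps and the shapes, using (2). On $\{z(t_0)\le1\}$, the conditional probability of a train is at least

$$\pi:=\mu_1p^R/3.$$

*Under $g$.* The intensity is at most $\mu_2+\alpha_2z(t_0)$ at the first event, and at most $2\alpha_2$ at the start of each later group.

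Consider the $l$th event of a group, with $l\ge2$, occurring at time $u\le\ell_0$ after the group starts. Its own group contributes at least $(l-1)\alpha_2e^{-\beta_2u}$ to the intensity. The baseline and the events preceding the group each contribute at most $\alpha_2e^{-\beta_2u}$. Relative to (2), the product of intensities in a group thus grows by at most

$$\prod_{l=2}^j\Big(1+\frac{2}{l-1}\Big)\le j^2.$$

Each event in the first $R-1$ groups contributes at least $m_2(1-e^{-\beta_2\ell})$ to $\int\lambda$. Hence $\int\lambda\ge(R-1)(m_2j-1)$. Integrating, and then averaging over $z(t_0)$, bounds the probability of a train by $C_1\mu_1q^R$. The constant $C_1$ does not depend on $R$, $t_0$ or $\mu$.

**Step 3: many windows.** Let $R$ be the least positive integer with $(p/q)^R\ge12C_1k$. Then $L\lesssim\log k$ and

$$p^R\ge(q/p)^{R(s'-1)}\gtrsim k^{1-s'}.$$

Take $M=\min\{\lfloor T/L\rfloor,\lfloor1/\pi\rfloor\}\ge1$ consecutive windows. Let $H$ be the event that at least one holds a train.

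By Markov's inequality, each window starts with $z\le1$ with $f$-probability at least $1/2$. Decomposing according to the first train gives $f(H)\ge M\pi(1/2-f(H))$. Since $M\pi\le1$, it follows that $f(H)\ge M\pi/4$. A union bound gives

$$g(H)\le MC_1\mu_1q^R\le \frac{M\pi}{4k}.$$

By (8),

$$\Lambda\gtrsim\frac nk\min\Big\{1,\frac{\mu Tk^{1-s'}}{\log k}\Big\}.$$

Since $s'<s$, this proves (7). ∎

#### Proof of Proposition 2

We may assume that $\Lambda_{\mathcal W}$ exceeds a large constant. As $\Lambda_{\mathcal W}\le\Lambda\le3n/(2k)$, this gives $n\ge2k$. Write $\Xi=W-EW$, and drop the subscript $w$ when it is clear.

**Step 1: concentration.** With probability at least $1-1/n$, the following hold for all $w\in\mathcal W$ and all matrices $U$ whose rows have norm at most $1$:

$$
\|\Xi U\|_F\le C\sqrt{n(V+1)}, \tag{12}
$$

$$
\|\Xi\|_2+\max_{a,j}\Big|\sum_{i\in a}\Xi_{ij}\Big|\le C\big(\sqrt{V\log n}+\log n\big), \tag{13}
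$$

$$
V/(4b)-C\le\|W\|_F^2/n\le2bV+C. \tag{14}
$$

The entries of $\Xi$ are bounded by $2$, and their variances sum to at most $bV$ in each row. So (13) follows from the scalar and matrix Bernstein inequalities [22] and a union bound.

For (14), put $\bar a=\sum_a|a|^2/n$. The size constraints give

$$n/(2k)\le\bar a-1\le bn/k,\qquad n-\bar a\ge n-\max_a|a|\ge n/(2b).$$

Thus $E\|W\|_F^2/n=(\bar a-1)E_fw^2+(n-\bar a)E_gw^2$ lies in $[V/(2b),bV]$. Bernstein's inequality gives (14).

For (12), let $M$ be either triangular part of $\Xi$. Its columns $M_j$ are independent. Set

$$\Gamma=\max_{y\in\{\pm1\}^n}\|My\|=\sup_{\|u\|\le1}\sum_j|\langle M_j,u\rangle|.$$

For each $u$, the sum has mean at most $\sqrt{nbV}$. Symmetrization and contraction, with independent signs $\xi_j$, give

$$E\Gamma\le\sqrt{nbV}+2E\Big\|\sum_j\xi_jM_j\Big\|\le3\sqrt{nbV}.$$

Also $\Gamma$ is a supremum of sums $\sum_{ij}u_iy_jM_{ij}$. Each has independent centered terms bounded by $2$, and total variance at most $bV$. For such a supremum, Talagrand's inequality [20] gives $\Gamma\le2E\Gamma+C(\sqrt{bVt}+t)$ with probability at least $1-e^{-t}$. Take $t=C\log n$.

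Finally, for positive semidefinite $K$, the little Grothendieck inequality [21] states that $\langle K,UU^\top\rangle\le\frac\pi2\max_{y\in\{\pm1\}^n}y^\top Ky$. With $K=M^\top M$, it gives $\|MU\|_F^2\le\frac\pi2\Gamma^2$. This proves (12).

**Step 2: the selected filter.** Let $B^*=\sum_a\mathbf 1_a\mathbf 1_a^\top/|a|\in\mathcal B$, and put $\rho^2=n/(bk)$. All members of $\mathcal B$ have the same trace and entry sum. Hence

$$
\langle EW,B-B'\rangle=\frac{kG}{n}\langle X,B-B'\rangle\qquad(B,B'\in\mathcal B). \tag{15}
$$

The rows of $\rho B^{1/2}$ have norm at most $1$, so (12) gives $|\langle\Xi,B\rangle|\le Ck\sqrt{V+1}$.

Since $B\succeq\Pi$ and $B_0\preceq\Pi+(k/n)I$, we have $\langle X,B-B_0\rangle\ge-k$. Clearly also $\langle X,B-B_0\rangle\le n$. Moreover,

$$\langle X,B^*-B_0\rangle=(n-\bar a)\frac{n-k}{n-1}\ge\frac n{4b}.$$

For a filter attaining $\Lambda_{\mathcal W}$, these facts and (14) give

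$$Q(w)\ge\frac G{4b}-\frac V{16b}-C\sqrt{V+1}\ge\frac{\Lambda_{\mathcal W}}{8b}-C'.$$

For every filter, using $|kG/n|\le2$, they give

$$Q(w)\le\max\{G,2\}-\frac{V}{256b^3}+C'.$$

The selected filter therefore satisfies

$$
G\gtrsim\Lambda_{\mathcal W}+V. \tag{16}
$$

**Step 3: error of the relaxation.** Work with $\hat w$ and $B=B_{\hat w}$. Define $\varepsilon=1-\langle X,B\rangle/n$, so that $n\varepsilon$ is the mass of $B$ outside the true blocks. Near-optimality and (15) give

$$
kG\varepsilon\le\langle\Xi,B-B^*\rangle+n^{-2}. \tag{17}
$$

The lower bound on community sizes gives $k-\langle B,B^*\rangle\le bk\varepsilon$. Since $B$ is symmetric and stochastic, $0\preceq B\preceq I$, and so $B^{1/2}\succeq B$. With $U=\rho B^{1/2}$ and $U^*=\rho B^*$,

$$
\|U-U^*\|_F^2=2\rho^2\big(k-\langle B^{1/2},B^*\rangle\big)\le2n\varepsilon. \tag{18}
$$

By (12),

$$\langle\Xi,B-B^*\rangle=\rho^{-2}\langle U-U^*,\Xi(U+U^*)\rangle\le Ck\sqrt{\varepsilon(V+1)}.$$

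Together with (16) and (17), this gives

$$\varepsilon\lesssim\frac{V+1}{G^2}+\frac1{n^2G}\lesssim\frac1{\Lambda_{\mathcal W}}.$$

**Step 4: rounding.** The $k$ distinct rows of $U^*$ are orthogonal and have norm at least $1/b$. Call a node *bad* if its assigned $k$-means center, scaled by $\rho$, is at distance at least $1/(2b)$ from its row of $U^*$. By (18) and the approximation guarantee, there are $n_0\lesssim n\varepsilon$ bad nodes.

Good nodes from different communities receive different labels. If $t$ communities have no good node, then $t\le bkn_0/n$. There are only $k$ labels, so the good nodes are split among several labels in at most $t$ communities. These contain at most $b^2n_0$ nodes. Hence $r\le(1+b^2)n_0/n\lesssim\varepsilon$.

**Step 5: exact recovery.** Put $\Delta=B^*B-B^*$. The matrix $B^*B$ is stochastic, and its entries in the rows of community $a$ are at most $1/|a|$. Therefore $\sum_{ij}|\Delta_{ij}|=2n\varepsilon$. We have $\Delta=B^*\Delta$ and

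$$B-B^*=(I-B^*)B(I-B^*)+\Delta+\Delta^\top-\Delta B^*.$$

The first term is positive semidefinite with trace at most $bk\varepsilon$. Using (13),

$$
\langle\Xi,B-B^*\rangle\le bk\varepsilon\|\Xi\|_2+6n\varepsilon\max_{ij}|(B^*\Xi)_{ij}|\le Ck\varepsilon\big(\sqrt{V\log n}+\log n\big).
$$

If $\Lambda_{\mathcal W}\ge C'\log n$ with $C'$ large, (16) makes this at most $kG\varepsilon/2$. Then (17) gives $\varepsilon\le2/(kGn^2)$. By Step 4, $r<1/n$, so $r=0$. ∎

#### Proof of Proposition 1

Jensen's inequality gives

$$Z(s)\ge\sum_jP_1(J=j)^sP_2(J=j)^{1-s}.$$

Equality holds when $\beta_1=\beta_2$, because $\varphi_1/\varphi_2$ then depends only on $j$. By (3), the series converges exactly when $sI_1\ge(s-1)I_2$. Since $I$ decreases on $(0,1)$, the first two claims follow.

For the last claim, the $j=2$ term of $Z(s)$ is a positive multiple of $\int_0^\infty e^{-(s\beta_1-(s-1)\beta_2)t}\,dt$. This diverges for $s\ge\beta_2/(\beta_2-\beta_1)$. ∎

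### B.2 Low-Degree Estimators

We state the lower bound for general observations. Let $f,g$ be positive densities on a space $\mathcal Y$, with respect to a measure having a unit atom at a point $\circ$. In the CHIP model, $\circ$ is the empty history. Put $\mathcal Y_+=\mathcal Y\setminus\{\circ\}$ and $p_\circ=\min\{f(\circ),g(\circ)\}$, and define

$$
h_s=\frac1{p_\circ}\int_{\mathcal Y_+}\frac{(f-g)^2}{g\,\max\{1,f/g\}^{2-s}}.
$$

**Theorem 4.** *Let the labels be independent and uniform, and let $s\in[1,2]$. Suppose $k\ge2D^2$, $D^4h_s\le1/2$, and $\zeta:=D^4h_sn/k^s\le1/2$. Then $\mathrm{Corr}_D^2\le16\zeta k/n$.*

#### Proof of Theorem 2

The hypotheses allow us to assume $\mu T\le1$. Each history is a function of the marked Poisson process of complete bursts started in $[0,T]$. The likelihood ratio between the two marked processes is

$$e^{-(\mu_1-\mu_2)T}\prod_{\text{bursts}}\frac{\mu_1\varphi_1}{\mu_2\varphi_2}.$$

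Conditional Jensen's inequality and the Poisson product formula give

$$
\int f^sg^{1-s}\le e^{-T(s\mu_1+(1-s)\mu_2)}\exp\big(T\mu_1^s\mu_2^{1-s}Z(s)\big).
$$

The first factor is exactly the contribution of the empty history. Therefore $\int_{\mathcal Y_+}f^sg^{1-s}\lesssim\mu T$.

The integrand in $h_s$ is at most $g+f^sg^{1-s}$. Also $g(\mathcal Y_+)\le\mu_2T$ and $p_\circ\gtrsim1$. Hence $h_s\lesssim\mu T$, and Theorem 4 applies. ∎

#### Proof of Theorem 4

We construct a function $U$ of the labels and observations such that $E[FU]=E[Fx]$ for every $F$ of coordinate degree at most $D$. Cauchy–Schwarz then gives

$$
\mathrm{Corr}_D^2\le E[U^2]/E[x^2]\le2k\,E[U^2]. \tag{19}
$$

Write $\delta=f-g$. Given the labels, the observation on a pair $e$ has density $p_e=g+X_e\delta$. For a set $S$ of pairs, put $X^S=\prod_{e\in S}X_e$ and $\delta^S=\prod_{e\in S}\delta(y_e)$. Let $V(S)$ be its set of endpoints, and let $v(S)=|V(S)|$. Call $S$ *linked* if $|S|\le D$ and it forms a connected graph containing nodes $1$ and $2$.

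In Steps 1–3, fix a value $y_e\in\mathcal Y_+$ for every pair. Each object indexed by $S$ will depend measurably on $(y_e)_{e\in S}$ alone.

**Step 1: an optimal partition.** Put $\omega_e=\log\max\{1,f(y_e)/g(y_e)\}$. For linked $S$ and a partition $P$ of $V(S)$ with $|P|$ blocks, define

$$
\operatorname{val}_S(P)=\sum_{\substack{e\in S\\ e\text{ inside a block of }P}}\omega_e-\big(v(S)-|P|\big)\log k.
$$

Let $P\vee Q$ be the finest common coarsening and $P\wedge Q$ the coarsest common refinement. The bipartite intersection graph of the blocks has $|P|+|Q|$ vertices, $|P\wedge Q|$ edges and $|P\vee Q|$ components. So $|P\vee Q|+|P\wedge Q|\ge|P|+|Q|$. As $\omega_e\ge0$, it follows that

$$
\operatorname{val}_S(P\vee Q)+\operatorname{val}_S(P\wedge Q)\ge\operatorname{val}_S(P)+\operatorname{val}_S(Q). \tag{20}
$$

Thus the maximizers are closed under $\vee$, and there is a unique coarsest maximizer $P_S$.

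Let $\Omega_S$ be the event that the labels partition $V(S)$ exactly as $P_S$ does. Since $|P_S|\le D+1$ and $k\ge2D^2$,

$$
\Pr(\Omega_S)=k^{|P_S|-v(S)}\prod_{0\le i<|P_S|}(1-i/k)\ge\tfrac12k^{|P_S|-v(S)}. \tag{21}
$$

*Claim 1. Let $S\subseteq S'$ be linked. If the labels satisfy $\Omega_S$ and $X^{S'\setminus S}=1$, then they are constant on each block of $P_{S'}$.*

Let $Q$ be the partition of $V(S')$ by labels. Every vertex outside $V(S)$ is joined to $V(S)$ by a path in $S'\setminus S$. So every block of $Q$ meets $V(S)$, and $Q$ restricts to $P_S$. The edges of $S'$ crossing $Q$ are exactly the edges of $S$ crossing $P_S$.

Merging blocks of $Q$ therefore changes $\operatorname{val}_{S'}$ by the same amount as the corresponding merger changes $\operatorname{val}_S$. By the choice of $P_S$, every nontrivial merger strictly lowers the value. But (20) gives

$$\operatorname{val}_{S'}(P_{S'}\vee Q)-\operatorname{val}_{S'}(Q)\ge\operatorname{val}_{S'}(P_{S'})-\operatorname{val}_{S'}(P_{S'}\wedge Q)\ge0.$$

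Hence $P_{S'}\vee Q=Q$, which proves the claim.

**Step 2: coefficients.** For linked $S$ and $S'\supseteq S$, let $t(S,S')=E[X^{S'\setminus S}\mid\Omega_S]$. Since $t(S,S)=1$, we can define numbers $u_S$ recursively by requiring

$$
\sum_{\text{linked }S\subseteq S'}u_S\,t(S,S')=E[xX^{S'}] \tag{22}
$$

for every linked $S'$.

Identity (22) then holds for every $S'$ with $|S'|\le D$. If $S'$ does not connect $1$ to $2$, both sides vanish. Otherwise let $S_0$ be the component containing them. By independence, both sides equal their values at $S_0$ multiplied by $E[X^{S'\setminus S_0}]$.

For linked $S\subseteq S'$, we have $t(S,S')\le k^{v(S)-v(S')}$ and $0\le E[xX^{S'}]\le k^{1-v(S')}$. Induction on $d=|S|$, using $1+\sum_{1\le i<d}\binom di i^i\le d^d$, gives

$$
|u_S|\le d^d\,k^{1-v(S)}. \tag{23}
$$

**Step 3: a cancellation.** The next claim lets us avoid dividing by $f$ where $f$ is much smaller than $g$.

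*Claim 2. Suppose a linked set $S'$ has an edge $e$ with $\omega_e=0$ inside a block of $P_{S'}$. Then $u_{S'}=0$.*

We use induction on $|S'|$. Each block of $P_{S'}$ is connected by edges of positive weight, since otherwise splitting it would raise the value. So $S''=S'\setminus\{e\}$ is linked and has the same vertices. Moreover $X^{S''}=X^{S'}$ and $P_{S''}=P_{S'}$.

For linked $S\subseteq S''$, Claim 1 shows that $\Omega_S$ and $X^{S''\setminus S}=1$ force $X_e=1$. Hence $t(S,S')=t(S,S'')$.

Now let $S\subsetneq S'$ be linked, with $e\in S$ and $t(S,S')>0$. By Claim 1, some labeling in $\Omega_S$ has $X_e=1$. So $e$ lies inside a block of $P_S$, and $u_S=0$ by induction.

Subtracting (22) for $S''$ from (22) for $S'$ leaves $u_{S'}=0$.

**Step 4: the certificate.** Fix the labels $c$. Extend a function $\phi$ on $\mathcal Y_+$ to a function $\mathcal J_e\phi$ on $\mathcal Y$ by setting

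$$(\mathcal J_e\phi)(\circ)=-\frac1{p_e(\circ)}\int_{\mathcal Y_+}\phi\,p_e.$$

Write $\nabla\psi(y)=\psi(y)-\psi(\circ)$. Direct calculation and Cauchy–Schwarz give

$$
\int\psi\,(\mathcal J_e\phi)\,p_e=\int_{\mathcal Y_+}(\nabla\psi)\,\phi\,p_e,\qquad
\int(\mathcal J_e\phi)^2p_e\le\frac1{p_\circ}\int_{\mathcal Y_+}\phi^2p_e. \tag{24}
$$

In particular, $\mathcal J_e\phi$ has mean zero under $p_e$.

For linked $S$ and $y\in\mathcal Y_+^S$, define

$$
a_S(c,y)=u_S(y)\,\frac{1\{c\in\Omega_S(y)\}}{\Pr(\Omega_S(y))}\prod_{e\in S}\frac{\delta(y_e)}{p_e(y_e)}.
$$

Apply $\mathcal J_e$ in each coordinate and evaluate at $(Y_e)_{e\in S}$. Call the result $U_S$, and put $U=\sum_{S\text{ linked}}U_S$. Given the labels, $U_S$ is centered in each of its coordinates. Step 5 shows that it is square-integrable, so distinct $U_S$ are orthogonal.

We now check that $E[FU]=E[Fx]$. By linearity and truncation, it suffices to take $F$ bounded and depending on a set $R$ of at most $D$ pairs. For $S'\subseteq R$, let $F_{S'}$ be obtained by applying $\nabla$ in the coordinates of $S'$ and integrating the other coordinates against $g$.

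Since $\int\delta=0$, we have $\int\psi p_e=\int\psi g+X_e\int_{\mathcal Y_+}(\nabla\psi)\delta$. Expanding in every coordinate gives

$$
E[Fx]=\sum_{S'\subseteq R}\int_{\mathcal Y_+^{S'}}F_{S'}\,\delta^{S'}\,E[xX^{S'}].
$$

If $S\not\subseteq R$, then $E[FU_S]=0$. If $S\subseteq R$, use (24) on $S$ and the same expansion on $R\setminus S$ to get

$$
E[FU_S]=\sum_{S\subseteq S'\subseteq R}\int_{\mathcal Y_+^{S'}}F_{S'}\,\delta^{S'}\,u_S\,t(S,S').
$$

Summing over $S$ and applying (22) proves $E[FU]=E[Fx]$.

**Step 5: its norm.** Let $S$ have $d$ edges and $v$ vertices. On $\Omega_S$, the density $p_e$ equals $f$ inside the blocks of $P_S$ and $g$ across them. Denote this density by $p_e^S$. By (24),

$$
E[U_S^2]\le p_\circ^{-d}\int_{\mathcal Y_+^S}\frac{u_S^2\,(\delta^S)^2}{\Pr(\Omega_S)\prod_{e\in S}p_e^S(y_e)}.
$$

Where $u_S\ne0$, Claim 2 shows that $f(y_e)=g(y_e)\exp(\omega_e)$ on every edge inside a block. By (21), the denominator is then at least

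$$\tfrac12\exp\big(\operatorname{val}_S(P_S)\big)\prod_{e\in S}g(y_e).$$

Compare $P_S$ with the partition into singletons and with the partition into one block. Since $0\le2-s\le1$,

$$
\operatorname{val}_S(P_S)\ge\max\Big\{0,\sum_{e\in S}\omega_e-(v-1)\log k\Big\}\ge(2-s)\Big(\sum_{e\in S}\omega_e-(v-1)\log k\Big).
$$

After inserting this bound and (23), the integral factorizes over the edges:

$$E[U_S^2]\le2\,d^{2d}\,k^{-s(v-1)}h_s^d.$$

There are at most $n^{v-2}\binom v2^d\le n^{v-2}D^{2d}$ linked sets with these values of $v$ and $d$, and $v-1\le d\le D$. Therefore

$$
E[U^2]\le2\sum_{v\ge2}n^{v-2}k^{-s(v-1)}\sum_{d\ge v-1}(D^4h_s)^d\le\frac4n\sum_{v\ge2}\zeta^{v-1}\le\frac{8\zeta}n.
$$

The theorem follows from (19). ∎

#### Proof of Theorem 3

By Chernoff's bound, all community sizes lie in $[n/(2k),2n/k]$ with probability tending to $1$. The conditions $T\ge C\log k$ and $n/k\ge C\log n$ hold for large $n$. If $\tau>\theta\kappa$, choose $s>\theta$ with $s\kappa<\tau$ and apply Theorem 1(b). If $\tau>1$, apply Theorem 1(c). This proves (a).

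For (b), choose $s\in[1,\theta]$ with $Z(s)<\infty$ and $s\kappa>\tau$, taking $s=1$ if $\theta=1$. Choose $\eta>0$ with $4\eta<\min\{\kappa,\,1-\tau,\,s\kappa-\tau\}$. For large $n$, Theorem 2 applies with $D=\lfloor n^\eta\rfloor$ and gives $\mathrm{Corr}_D^2\le8n^{\kappa-1}\to0$. ∎
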